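# A priori probabilistic bounds for generalized robust counterparts under sequential decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersecting an uncertainty set with the interval set of its bounded parameters preserves the a priori bounds on constraint violation, provided that all decisions are fixed in advance. This work asks what happens when each decision may depend on the parameters already observed, while the implemented decisions always satisfy the robust counterpart. The $n$ parameters are independent and symmetric, and each is either bounded or standard normal.

With two-point parameters the bounds fail: the worst violation probability for the interval + polyhedral set of size $\Gamma$ is exactly $\Pr\{\mathrm{Bin}(n,1/2)>\Gamma\}$. Enlarging the generalized interval + polyhedral set by a factor $1+\delta$, with $0<\delta\le 1/2$, restores its exponential bound up to a factor $2\ln(1+1/\delta)$, for every $n$.

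The sharp cost is then determined as $n\to\infty$ and $\delta\to0$. When $\Gamma$ and the total standard deviation are of order $\sqrt n$, sequential decisions cost at most $\log_2\ln(1/\delta)$ units of $\Gamma$, to leading order, and a factor below four in probability. For the generalized interval + ellipsoidal set, a squared radius exceeding $2\ln n+\log_2\ln(1/\delta)$ by a fixed proportion makes the violation probability vanish. Both results are sharp when a fixed fraction of the parameters are two-point and revealed first, and $\log_2\ln(1/\delta)=O(\sqrt n)$.

**Keywords:** Robust optimization; Probabilistic bounds; Sequential decisions; Self-normalized martingales

## 1. Introduction

Robust optimization replaces an uncertain constraint with a deterministic counterpart, and an a priori probabilistic bound tells the modeler how large the uncertainty set must be. Such bounds were given for the interval + ellipsoidal set by Ben-Tal and Nemirovski (2000) and for the interval + polyhedral set by Bertsimas and Sim (2004). They were tightened by Guzman et al. (2016, 2017) and extended to general sets by Bertsimas et al. (2021). Matthews et al. (2017) introduced generalized sets, in which the interval restricts only the bounded parameters, and proved that the established bounds carry over. For a static decision, the interval therefore reduces conservatism at no cost in the bound.

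Many plans are instead carried out one stage at a time. A parameter that appears in several constraints may be observed and acted upon before the remaining decisions are made, while the counterpart is enforced on the decisions actually implemented. This differs from adjustable robust optimization (Ben-Tal et al., 2004; Zhu and Bertsimas, 2025), where each point of the uncertainty set is paired with its own decision. The static proofs do not apply here. They split each coefficient between the interval and the other norm, and the split depends on decisions not yet made. To our knowledge, it has not been asked whether the interval remains free in this setting.

The closest results concern martingales. The static interval + ellipsoidal bound is an inequality of Montgomery-Smith (1990). Hitczenko (1993) used the same functional to compare martingale transforms with their decoupled versions, up to absolute constants. The self-normalized bounds of de la Peña et al. (2004) require a reference scale. Chen et al. (2026) recently removed it: for two-point parameters, their Theorem 1 shows that the pure ellipsoidal set is safe for sequential decisions once its squared radius exceeds $(4+\varepsilon)\ln n$, and they show that the logarithmic order is unavoidable. Their result does not cover sets with an interval.

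In this work, we show that the interval is not free, and we determine its cost. Section 2 defines the problem. Section 3 gives exact violation probabilities, which show that the static bounds can fail completely. Section 4 restores the polyhedral bound, with no restriction on the size of the decisions. Section 5 gives the sharp asymptotic costs, and Section 6 contains examples.

## 2. Background

Consider one uncertain constraint,

$$\sum_j a_jx_j+\sum_{j\in J}\xi_j\hat a_jx_j\le b,\qquad J=\{1,\dots,n\}=J^{(b)}\cup J^{(u)}.$$

Throughout, the $\xi_j$ are independent and symmetric. They satisfy $|\xi_j|\le1$ for $j\in J^{(b)}$ and are standard normal for $j\in J^{(u)}$. A bounded parameter is *two-point* if it equals $\pm1$. Write $\Lambda_j(\theta)=\ln\mathbf Ee^{\theta\xi_j}\le\theta^2/2$, and let $\Phi$ be the standard normal distribution function.

The generalized interval + box, interval + ellipsoidal, and interval + polyhedral sets are

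$$U^{GIB}=I\cap\{\|u\|_\infty\le\Psi\},\quad U^{GIE}=I\cap\{\|u\|_2\le\Omega\},\quad U^{GIP}=I\cap\{\|u\|_1\le\Gamma\},$$

where $I=\{u:|u_j|\le1\ \forall j\in J^{(b)}\}$ and the sizes are positive. We call $y_j=\hat a_jx_j$ the *stake* on parameter $j$, and set

$$S=\sum_{j\in J}y_j\xi_j,\qquad h(y)=\max_{u\in U}u^Ty.$$

For $\delta\ge0$, the robust counterpart of the enlarged set $(1+\delta)U$ is

$$\sum_ja_jx_j+(1+\delta)h(y)\le b.\tag{1}$$

For deterministic $y$, the results of Matthews et al. (2017) bound $\Pr\{S>h(y)\}$ by $e^{-\Omega^2/2}$ for $U^{GIE}$. For $U^{GIP}$ they give

$$\exp\Big(\inf_{\theta>0}\Big\{-\theta\Gamma+\sum_j\Lambda_j(\theta)\Big\}\Big)\le e^{-\Gamma^2/(2n)}.\tag{2}$$

A *policy* chooses each $y_j$ as a measurable function of $\xi_1,\dots,\xi_{j-1}$. Let $\mathcal F_j$ be generated by $\xi_1,\dots,\xi_j$, and define

$$V(U,\delta)=\sup_{\text{policies}}\Pr\{S>(1+\delta)h(y)\}.$$

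If (1) holds along every path, the constraint can fail only when $S>(1+\delta)h(y)$. The two events coincide when a variable with a certain coefficient, chosen together with $x_n$, takes up the slack in (1). Thus $V$ is the best a priori bound valid for all constraints and policies. Replacing $\xi_j$ by $-\xi_j$ whenever $y_j<0$ preserves the joint distribution, so we assume $y\ge0$.

Let $(p,\Delta)=(1,\Gamma)$ for $U^{GIP}$ and $(p,\Delta)=(2,\Omega)$ for $U^{GIE}$. Lagrangian duality gives

$$h(y)=\inf_{\tau>0}\tau\Big[\frac{\Delta^p}{p}+\sum_j\psi_j(v_j)\Big],\qquad v_j=\frac{y_j}{\tau},\qquad\psi_j(v)=\sup_u\Big\{uv-\frac{|u|^p}{p}\Big\},\tag{3}$$

where $u$ ranges over $[-1,1]$ for bounded $j$ and over $\mathbb R$ otherwise. For $0\le v\le1$, $\psi_j(v)$ equals $0$ if $p=1$ and $v^2/2$ if $p=2$. For $v>1$, it equals $v-1/p$ for bounded $j$, and $+\infty$ ($p=1$) or $v^2/2$ ($p=2$) for unbounded $j$.

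Put $g_j=v_j\xi_j-\psi_j(v_j)$ and $W(\tau)=\sum_jg_j$. By (3), $S>(1+\delta)h(y)$ if and only if some $\tau>0$ satisfies

$$W(\tau)>\frac{\Delta^p}{p}+\delta\Big[\frac{\Delta^p}{p}+\sum_j\psi_j(v_j)\Big].\tag{4}$$

We call such a $\tau$ a *violating scale*. Since $\psi_j$ is convex and $\psi_j(0)=0$,

$$W(\tau/r)\ge rW(\tau)\qquad\text{for }0<r\le1.\tag{5}$$

Finally, an index $j$ is a *win* if $j\in J^{(b)}$ and $\xi_j>0$.

## 3. Exact probabilities of constraint violation

### 3.1. Generalized interval + box uncertainty set

**Proposition 1.** *If $\Psi\ge1$ and $k=|J^{(u)}|$, then $V(U^{GIB},\delta)=1-\Phi((1+\delta)\Psi)^k$.*

**Proof.** Here $h(y)=\sum_{J^{(b)}}y_j+\Psi\sum_{J^{(u)}}y_j$, so a violation requires $\xi_j>(1+\delta)\Psi$ for some unbounded $j$. Conversely, stake $Q^j$ on each unbounded $j$ until this first occurs, and zero elsewhere. As $Q\to\infty$, the last nonzero term dominates. □

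### 3.2. Generalized interval + ellipsoidal and interval + polyhedral uncertainty sets

Let $1/p+1/q=1$. For $t\ge0$, let $\pi_k(t)$ be the supremum of $\Pr\{z^T\xi>t^{1/p}\|z\|_q\}$ over policies $z$ on $k$ normal parameters, with $\pi_0(t)=0$. This is the value of $V$ for a pure $p$-norm set. For $t<0$, set $\pi_k(t)=1$.

**Proposition 2.** *Suppose that the first $m$ parameters are two-point and the remaining $k$ are normal. Let $H\sim\mathrm{Bin}(m,1/2)$. For $U=U^{GIP}$ or $U^{GIE}$,*

$$V(U,0)=\mathbf E\,\pi_k(\Delta^p-H)\ \ge\ \Pr\{H>\Delta^p\},$$

*with equality in the last step when $k=0$.*

**Proof.** Let $H$ be the number of wins. Suppose $H\le\Delta^p$. Then $U$ contains every vector that equals $1$ on the wins, equals $0$ on the other bounded indices, and has an unbounded part of $p$-norm at most $(\Delta^p-H)^{1/p}$. Hence

$$h(y)\ge\sum_{\text{wins}}y_j+(\Delta^p-H)^{1/p}\|y^{(u)}\|_q,$$

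where $y^{(u)}$ is the vector of unbounded stakes. The bounded part of $S$ is at most $\sum_{\text{wins}}y_j$. Conditioning on $\mathcal F_m$ gives the upper bound.

For the lower bound, we use the bisection that shows thresholds cannot be learned online (Littlestone, 1988; Ben-David et al., 2009). For $Q>1$, let

$$e_j=-\sum_{i<j}2^{m-i}\xi_i,\qquad y_j=Q^{e_j}\quad(j\le m),\qquad\tau=Q^{e_{m+1}}.$$

The difference $e_j-e_{m+1}=\sum_{i=j}^m2^{m-i}\xi_i$ is a nonzero integer with the sign of $\xi_j$. So every win has $y_j\ge Q\tau$, and every other bounded index has $y_j\le\tau/Q$.

On the normal parameters, stake $\tau z$, where $z$ is nearly optimal for $\pi_k(\Delta^p-H)$, or $z=0$ if $H>\Delta^p$. Then

$$\frac{S-h(y)}{\tau}\ge\min_{u\in U}\Big[Q\sum_{\text{wins}}(1-u_j)+\sum_{J^{(u)}}z_j(\xi_j-u_j)\Big]-\frac{2m}{Q}.$$

Let $Q\to\infty$. By compactness of $U$, the right side tends to $\sum_{J^{(u)}}z_j\xi_j-(\Delta^p-H)^{1/p}\|z\|_q$ if $H\le\Delta^p$, and to $+\infty$ otherwise. Fatou's lemma completes the proof. □

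With $n$ two-point parameters, a small violation probability thus requires $\Gamma$ or $\Omega^2$ to be at least about $n/2$. The static requirements are of order $\sqrt n$ and $1$, respectively.

The failure does not depend on the variable that takes up the slack. Suppose the constraint is $S\le b$ with $b>0$, and $h(y)\le b$ on every path. The pure ellipsoidal and polyhedral sets then keep the bounds $e^{-\Omega^2/2}$ and $e^{-\Gamma^2/(2n)}$, by the usual exponential supermartingale.

With the interval, run the bisection on $m-1$ two-point parameters, scaled so that $h<b$. Choose $y_m$ to make $h=b$. This raises $h$ by at most $y_m$, so an existing excess of $S$ over $h$ survives when $\xi_m=1$. For large $Q$, the constraint fails with probability at least $\frac12\Pr\{\mathrm{Bin}(m-1,1/2)>\Delta^p\}$.

## 4. A priori bounds for the generalized interval + polyhedral set

The policies above use stakes of enormously different sizes, and their violations can be tiny relative to $h(y)$. A small enlargement of the set removes them. The proofs in this section adapt the method of mixtures (Robbins and Siegmund, 1970) to the infinite measure $dt/t$, so that no reference scale is needed. For $\theta>0$, write $\mu_j=e^{\Lambda_j(\theta)}$ and $\mu=\prod_j\mu_j$.

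**Proposition 3.** *For all $\delta>0$ and $\theta>0$,*

$$V(U^{GIP},\delta)\le\ln\Big(1+\frac1\delta\Big)\frac{\mu-1}{\cosh(\theta\Gamma)-1}.\tag{6}$$

*If $\delta\le1/2$, then $V(U^{GIP},\delta)$ is at most $2\ln(1+1/\delta)$ times the static bound (2).*

**Proof.** Let $R=1+1/\delta$, and define

$$T_j(t)=\sum_{i\le j}\xi_i\,\mathbf 1\{t<y_i\le Rt\}.$$

Let $\tau$ be a violating scale, so that $y_j\le\tau$ for unbounded $j$. Put

$$\bar y_j=(1+\delta)\int_0^\tau\mathbf 1\{t<y_j\le Rt\}\,dt.$$

If $y_j\le\tau$, then $\bar y_j=y_j$. Otherwise $\bar y_j=((1+\delta)\tau-\delta y_j)_+$, so $0\le y_j-\bar y_j\le(1+\delta)(y_j-\tau)$. In both cases $y_j\xi_j\le\bar y_j\xi_j+(1+\delta)(y_j-\tau)_+$. Summing gives

$$S\le(1+\delta)\Big[\int_0^\tau T_n(t)\,dt+\sum_j(y_j-\tau)_+\Big].$$

Since $\tau$ is a violating scale, $\int_0^\tau T_n(t)\,dt>\Gamma\tau$.

Let $F(x)=\cosh(\theta x)-1$ and $\Pi_j=\int_0^\infty F(T_j(t))\,dt/t$. Jensen's inequality gives

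$$F(\Gamma)<\frac1\tau\int_0^\tau F(T_n(t))\,dt\le\Pi_n.$$

By symmetry, $\mathbf EF(x+\xi_j)=\mu_jF(x)+\mu_j-1$. Step $j$ changes $T(t)$ only on a set that is known at time $j-1$ and has $dt/t$-measure at most $\ln R$. Therefore

$$\mathbf E\Pi_j\le\mu_j\mathbf E\Pi_{j-1}+(\mu_j-1)\ln R.$$

It follows that $\mathbf E\Pi_n\le(\mu-1)\ln R$, and Markov's inequality yields (6).

If $e^{\theta\Gamma}\ge2\mu$, the fraction in (6) is at most $2\mu e^{-\theta\Gamma}$. Otherwise $2\mu e^{-\theta\Gamma}\ln R>1$ for $\delta\le1/2$, and the last claim is trivial. □

For uniform and normal parameters, the combination in the examples of Matthews et al. (2017), no enlargement is needed.

**Proposition 4.** *If every bounded parameter is uniform on $[-1,1]$, then for all $\theta>0$,*

$$V(U^{GIP},0)\le\frac32\cdot\frac{\mu-1}{\sinh(\theta\Gamma)/(\theta\Gamma)-1}.$$

**Proof.** Let $f(x)=\cosh(\theta x_+)-1$, with $f(-\infty)=0$. Now set $\Pi_j=\int_0^\infty f\big(\sum_{i\le j}g_i\big)\,d\tau/\tau$. Condition on $\mathcal F_{j-1}$, and fix $\tau$ and $x$.

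If $v_j\le1$, then

$$\mathbf Ef(x+g_j)\le\mathbf E\cosh(\theta(x_++v_j\xi_j))-1\le\mu_jf(x)+v_j^2(\mu_j-1).$$

If $v_j>1$ and $j$ is bounded, then $g_j$ is uniform on $[1-2v_j,1]$. With probability $1/v_j$ it is distributed as $\xi_j$, and otherwise it is negative. Hence

$$\mathbf Ef(x+g_j)\le\mu_jf(x)+(\mu_j-1)/v_j.$$

This also holds for unbounded $j$ with $v_j>1$, where $g_j=-\infty$.

Since $\int_0^\infty\min(v^2,1/v)\,dv/v=3/2$, the same recursion as before gives $\mathbf E\Pi_n\le\frac32(\mu-1)$. On a violation, (5) gives

$$\Pi_n\ge\int_0^1f(r\Gamma)\,dr=\frac{\sinh(\theta\Gamma)}{\theta\Gamma}-1.$$

Apply Markov's inequality. □

## 5. The sharp cost of sequential decisions

We now consider sequences of constraints with $n\to\infty$, and fix a constant $c>0$. Define

$$s^2=\sum_j\mathbf E\xi_j^2,\qquad\kappa=\log_2\ln(1/\delta),\qquad G(t)=\Pr\Big\{\max_{[0,1]}|B|\ge t\Big\},$$

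where $B$ is standard Brownian motion. The function $G$ is continuous, equals $1$ for $t\le0$, and for $t>0$ satisfies

$$G(t)=4\sum_{i\ge0}(-1)^i\big[1-\Phi((2i+1)t)\big].$$

**Proposition 5.** *Suppose that $s^2\ge cn$ and $\Gamma/s\to\gamma\in(0,\infty)$.*

*(a) If $0<\delta\to0$ and $\kappa/s\to\rho\in[0,\infty)$, then $\limsup V(U^{GIP},\delta)\le G(\gamma-\rho)$.*

*(b) In the setting of (a), $V(U^{GIP},\delta)\to G(\gamma-\rho)$ if $\rho=0$, or if the first $\lceil cn\rceil$ parameters are two-point.*

*(c) If the bounded parameters have densities bounded by a common constant, then $V(U^{GIP},0)\to G(\gamma)$.*

For static decisions, the corresponding limit is $1-\Phi(\gamma)$. Indeed, a violation then implies $\sum_j\min(v_j,1)\xi_j>\Gamma$ at a deterministic scale, so the central limit theorem applies, and equal stakes attain the limit. The ratio $G(\gamma)/(1-\Phi(\gamma))$ is below four and tends to four as $\gamma\to\infty$.

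**Proposition 6.** *Suppose that $0<\delta\to0$, and let $\Omega_*^2=2\ln n+\kappa$.*

*(a) If $\liminf\Omega/\Omega_*>1$, then $V(U^{GIE},\delta)\to0$.*

*(b) If $\limsup\Omega/\Omega_*<1$, $\kappa=o(n)$, and at least $cn$ parameters are two-point, then $V(U^{GIE},\delta)\to1$.*

Both geometries therefore lose $\kappa$ units of $\Delta^p$, as if $\kappa$ parameters were known to lie at their bounds. Taking $\delta=1/n$ in Proposition 6(a) also lowers the sufficient squared radius of Chen et al. (2026) from $(4+\varepsilon)\ln n$ to $(2+\varepsilon)\ln n$, for a smaller set.

### 5.1. Locating the violating scale

Take $n$ large and $0<\delta\le1/e$. The event $E=\{\max_j|\xi_j|\le n^{1/4}\}$ has probability tending to one. Call $\tau$ *admissible* if

$$v_j\le n^2/\delta\ \text{ for all }j,\qquad v_j\le n^2\ \text{ for all }j\text{ that are not wins}.$$

Any scale larger than an admissible one is admissible.

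**Lemma 1.** *On $E$, every violating scale is admissible.*

**Proof.** Taking $u=\xi_j$ in (3) gives $g_j\le\sqrt n$. By (4), it follows that $g_j>-n^{3/2}$ and $\delta\psi_j(v_j)\le n^{3/2}$ for every $j$. For bounded $j$ we have $\psi_j(v)\ge v-1$, so

$$v_j(1-\xi_j)\le1+n^{3/2},\qquad\delta v_j\le1+n^{3/2}.\tag{7}$$

For unbounded $j$, taking $u=\xi_j+1$ gives $g_j\le-v_j+(n^{1/4}+1)^2$, and hence $v_j\le n^2$. □

Fix $\eta\in(0,1]$, and let $\mathcal T=\{(1+\eta)^i:i\in\mathbb Z\}$. For $\tau\in\mathcal T$, call $j$ *large* if $v_j>n^{-2}$. Define:

- $\alpha$, the first large index that is not a win, with $\alpha=\infty$ if there is none;
- $N(\tau)$, the number of large indices before $\alpha$, all of which are wins;
- $\sigma$, equal to $\alpha$ if $\alpha\in J^{(b)}$, to $\alpha-1$ if $\alpha\in J^{(u)}$, and to $n$ if $\alpha=\infty$.

Largeness of $j$ is known at time $j-1$, so $\sigma$ is a stopping time.

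The next lemma separates two effects. The number of scales that must be considered grows like $\ln(1/\delta)$, but that growth can be used only to collect the $N(\tau)$ initial wins.

**Lemma 2.** *For each $\tau\in\mathcal T$, let $X_j(\tau)$ be adapted, with $\mathbf E[e^{X_j(\tau)}\mid\mathcal F_{j-1}]\le1$. Put $Z(\tau)=\sum_{j>\sigma}X_j(\tau)$ and $K=n(1+8\eta^{-1}\ln n)$. Then*

$$\Pr\{\exists\text{ admissible }\tau\in\mathcal T:Z(\tau)\ge x\}\le Ke^{-x}\qquad(x>0),\tag{8}$$

*and, for every integer $w\ge1$ and real $x$,*

$$\Pr\{\exists\text{ admissible }\tau\in\mathcal T:N(\tau)\ge w,\ Z(\tau)\ge x\}\le2K\,2^{\kappa-w}e^{-x}.\tag{9}$$

**Proof.** Since $\mathbf E[e^{Z(\tau)}\mid\mathcal F_\sigma]\le1$, every $A\in\mathcal F_\sigma$ satisfies

$$\Pr\{A,\ Z(\tau)\ge x\}\le e^{-x}\Pr A.\tag{10}$$

In (8), the scale $\tau$ must satisfy $A_\tau=\{\alpha\le n,\ v_\alpha\le n^2\}$, which lies in $\mathcal F_\sigma$. On $A_\tau$, we have $\tau\in[y_j/n^2,\,n^2y_j]$ for some $j$ with $y_j>0$. Each such interval contains at most $1+8\eta^{-1}\ln n$ points of $\mathcal T$. So at most $K$ of the events $A_\tau$ occur at once, and $\sum_\tau\Pr A_\tau\le K$. Summing (10) proves (8).

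For (9), let $A'_\tau$ be the event that a large index exists and the first one has $v_j\le n^2/\delta$. The same count, for intervals of ratio $n^4/\delta$, gives

$$\sum_\tau\Pr A'_\tau\le K+2n\eta^{-1}\ln(1/\delta)\le2^{\kappa+1}K.$$

The event $A'_\tau$ is decided before the parameter at the first large index is observed. Each large index is a win with conditional probability at most $1/2$. Hence

$$\Pr\{A'_\tau,\ N(\tau)\ge w\}\le2^{-w}\Pr A'_\tau.$$

The event on the left lies in $\mathcal F_\sigma$, so (10) proves (9). □

### 5.2. Upper bounds

All estimates in this subsection are uniform over policies.

**Proof of Proposition 6(a).** Fix $\eta$ such that $\Omega\ge(1+\eta)\Omega_*$ for large $n$. On $E$, round a violating scale up to $\tau\in\mathcal T$. This $\tau$ is admissible, and (5) gives $W(\tau)>(1+\eta)\Omega_*^2/2$.

We have $\Lambda_j\le\psi_j$, because $\Lambda_j(v)\le v^2/2$ and $\Lambda_j$ is 1-Lipschitz for bounded $j$. Lemma 2 therefore applies with $X_j=g_j$.

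Among the indices $j\le\sigma$, those that are not large contribute at most $1$ to $W(\tau)$ in total. Each large win contributes at most $1/2$, and a bounded index $\alpha$ contributes at most $0$. Thus

$$N(\tau)/2+Z(\tau)\ge x_0:=(1+\eta)\Omega_*^2/2-1.$$

Let $w_0=\lceil\kappa\rceil$. Use (8) when $N(\tau)\le w_0$, and (9) for each larger value of $N(\tau)$. The total probability is at most

$$Ke^{w_0/2-x_0}+\sum_{w>w_0}2K\,2^{w_0-w}e^{w/2-x_0}=O\big(Ke^{w_0/2-x_0}\big)=O(n^{-\eta}\ln n),$$

where the series converges because $\sqrt e<2$. □

**Proof of Proposition 5(a).** Rounding $\Gamma$ down can only increase $V$, so assume that $\Gamma$ is an integer.

*Step 1: a running scale.* Among the stakes $y_1,\dots,y_j$, let $\tau_j$ be the greater of the $(\Gamma+1)$th largest bounded stake and the largest unbounded stake. Missing values count as zero, and $\tau_0=0$. Then $\tau_j$ is nondecreasing and $\mathcal F_{j-1}$-measurable. Minimizing in (3) gives

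$$h(y)=\Gamma\tau_n+\sum_j(y_j-\tau_n)_+.$$

If $\tau_n=0$, there is no violation. Otherwise, on a violation, $\tau_n$ is a violating scale. Define

$$\beta_j(\tau)=\frac1\tau\int_0^\tau\mathbf 1\{\tau_j\le t<y_j\}\,dt,\qquad Y(\tau)=\sum_j\beta_j(\tau)\xi_j.$$

For each $t$, at most $\Gamma$ indices satisfy $\tau_j\le t<y_j$, and all of them are bounded. Hence $0\le\beta_j\le\min(1,v_j)$ and $\sum_j\beta_j\le\Gamma$. Moreover,

$$y_j=\min(y_j,\tau_j)+\tau_n\beta_j(\tau_n)+(y_j-\tau_n)_+.\tag{11}$$

Let $M_j=\sum_{i\le j}\min(y_i/\tau_i,1)\xi_i$, with zero terms when $\tau_i=0$. Let $D=\max_{0\le i\le j\le n}(M_j-M_i)$ be the largest rise of this martingale. Summation by parts, as used for running maxima by Ivgi et al. (2023), gives

$$\sum_j\min(y_j,\tau_j)\xi_j=\sum_j(\tau_j-\tau_{j-1})(M_n-M_{j-1})\le\tau_nD.$$

By (11), a violation therefore implies

$$D+Y(\tau_n)>\Gamma.\tag{12}$$

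*Step 2: the term $Y$.* Take $\eta=1/n$, so that $K=O(n^2\ln n)$. Round $\tau_n$ up to $\tau\in\mathcal T$, which is admissible on $E$. Since $Y(\tau)$ is the average over $(0,\tau)$ of a function bounded by $\Gamma$, rounding changes it by at most $2\Gamma/n$.

Let $\lambda=n^{-1/8}$ and $X_j=\lambda\beta_j\xi_j-\lambda^2\beta_j^2/2$. Splitting the sum at $\sigma$ as in the previous proof gives

$$Y(\tau)\le N(\tau)+1+Z(\tau)/\lambda+\lambda\Gamma/2.$$

By (8), with probability $1-o(1)$, $Z(\tau)<3\ln n$ at all admissible $\tau\in\mathcal T$. By (9), applied with $X_j=0$ and $x=0$, also $N(\tau)\le\kappa+3\log_2n$ at all such $\tau$. Outside an event of probability $o(1)$, (12) thus implies

$$D>\Gamma-\kappa-o(\sqrt n).$$

*Step 3: the term $D$.* We use the martingale Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1). It represents a square-integrable martingale in law as $B(\nu_1+\dots+\nu_j)$ with $\nu_j\ge0$. The conditional mean of $\nu_j$ is the conditional variance of the $j$th increment. Its conditional second moment is at most a universal constant times the conditional fourth moment of that increment.

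For $M$, these two moments of the increment are at most $\mathbf E\xi_j^2$ and $3$. Chebyshev's inequality gives $\sum_j\nu_j\le(1+o(1))s^2$ with probability $1-o(1)$. By Lévy's theorem, the largest rise of $B$ on $[0,1]$ has the law of $\max_{[0,1]}|B|$. Scaling and the continuity of $G$ complete the proof. □

**Upper bound in Proposition 5(c).** With probability $1-O(1/n)$, every bounded parameter satisfies $1-\xi_j\ge n^{-2}$. The first inequality in (7) holds also for $\delta=0$. On $E$, every violating scale is then admissible in the sense defined with $\delta=n^{-2}$. The preceding proof used $\delta$ only through admissibility, so it applies with $\kappa=O(\ln\ln n)$. □

### 5.3. Lower bounds

Plain bisection collects only one win for every two halvings of its range. The following policy, based on enumerative coding (Cover, 1973), collects nearly one win per halving.

**Lemma 3.** *Fix $\varepsilon\in(0,1/2)$. For large $\kappa$ and any $Q>1$, there is a policy on $O(\kappa)$ two-point parameters whose stakes lie in $[0,Q^L]$, where $L\le2^{(1-\varepsilon)\kappa}$. With probability $1-O(1/\kappa)$, it returns an integer $i\ge0$ such that $w\ge(1-2\varepsilon)\kappa$ wins have stakes at least $Q^{i+1}$, and all other stakes are at most $Q^i$. The number $w$ is deterministic, and the implied constants depend only on $\varepsilon$.*

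**Proof.** Choose an integer $r$ with $r/(r+3)\ge1-\varepsilon$. Set

$$d=\Big\lfloor\frac{(1-\varepsilon)\kappa}{r+3}\Big\rfloor,\qquad t=2^{r+1}d,\qquad L=\binom td\le2^{(r+3)d},\qquad w=rd.$$

A *trial* places the same stake on $r$ parameters and succeeds if all are wins. We allow $t$ trials and seek $d$ successes.

Suppose $t'$ trials remain and $d'$ successes are still needed. We maintain an integer $i$, initially $0$, such that failed trials have stakes at most $Q^i$ and successful trials have stakes at least $Q^{i+\binom{t'}{d'}}$. While $1\le d'\le t'$, run a trial at stake $Q^{i+\binom{t'-1}{d'-1}}$. After a success, keep $i$. After a failure, add $\binom{t'-1}{d'-1}$ to $i$.

Pascal's rule preserves the invariant, and $i+\binom{t'}{d'}$ never exceeds $L$. When $d'=0$, the claimed separation holds. The number of successes in $t$ trials has mean $2d$ and variance at most $2d$, so it is below $d$ with probability at most $2/d$. □

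Since $\ln(1/\delta)=2^\kappa$, the policy of Lemma 3 satisfies

$$\delta nQ^L\to0\qquad\text{whenever }Q\ge n\text{ and }\ln Q=o(2^{\varepsilon\kappa}).\tag{13}$$

**Lower bounds in Proposition 5(b) and (c).** If $\rho>0$, first apply Lemma 3 with $Q=n^{2n}$. This uses $O(\sqrt n)$ parameters, and (13) holds. If $\rho=0$ or $\delta=0$, skip this phase and put $w=i=0$.

Divide the remaining parameters into runs. The $l$th run uses the constant stake $n^{2l}Q^i$ and ends when the sum of its $\xi_j$ becomes negative. Stop staking as soon as the sum in the current run exceeds

$$\Gamma'=((1+\delta)\Gamma-w)_++2.$$

This happens exactly when the largest rise of the partial sums of the remaining parameters exceeds $\Gamma'$. By Donsker's theorem and Lévy's theorem, its probability is at least $G(\gamma-(1-2\varepsilon)\rho)-o(1)$, with $\rho=0$ in case (c).

Let $\tau$ be the last nonzero stake. The $w$ collected wins have $v_j\ge1$, so each has $g_j=1$. The last run contributes more than $\Gamma'$ to $W(\tau)$. All other stakes have $v_j\le n^{-2}$, and on $E$ they contribute at least $-1$ in total. Therefore

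$$W(\tau)\ge(1+\delta)\Gamma+1.$$

Also, $\delta\sum_j\psi_j(v_j)$ is zero if the first phase was skipped, and tends to zero by (13) otherwise. So (4) holds. Let $\varepsilon\to0$. □

**Proof of Proposition 6(b).** Stake only on two-point parameters. Fix a small $\varepsilon>0$, and put

$$Q=n^4,\qquad\ell=\lceil\ln^2n\rceil,\qquad\omega^2=2(1-\varepsilon)\ln n.$$

The policy proceeds in rounds on disjoint blocks of parameters. In each round, stakes are measured in a unit at least as large as all earlier stakes. A round has two phases.

1. If $\kappa>\sqrt{\ln n}$, apply Lemma 3, for which (13) holds. Otherwise put $w=i=0$. Let $\tau=n^3Q^i$.
2. If $\kappa\le\ln^2n$, stake $\tau\omega/\sqrt\ell$ on $\ell$ further parameters, and require their sum to be at least $\omega\sqrt\ell$. Otherwise skip this phase and put $\omega=0$.

A round succeeds if each phase that it uses succeeds. Staking stops after the first successful round.

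If $\kappa>\ln^2n$, one round uses $o(n)$ parameters and succeeds with probability tending to one. Otherwise there is room for order $n/\ln^2n$ independent rounds. Since $\omega^4=O(\ell)$, Stirling's formula shows that each succeeds with probability at least

$$(\ell+1)^{-1}e^{-\omega^2/2-O(1)}=n^{-1+\varepsilon-o(1)}.$$

In either case, some round succeeds with probability tending to one.

Evaluate $W$ at the scale $\tau$ of that round. Each collected win contributes $1/2$, and the second phase contributes at least $\omega^2/2$. All other stakes have $v_j\le n^{-3}$. Hence

$$W(\tau)\ge\frac{w+\omega^2}{2}-1\ge(1-2\varepsilon-o(1))\frac{\Omega_*^2}{2}.$$

Finally, $\delta\sum_j\psi_j(v_j)=o(\Omega_*^2)$. This follows from (13) if the first phase is used, and from $\sum_j\psi_j(v_j)\le\omega^2/2+1$ otherwise. For $\varepsilon$ small enough, (4) holds. □

## 6. Examples

### 6.1. Three parameters

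Take three two-point parameters and $\Gamma=1$, so that $h(y)=\max_jy_j$. A static decision is violated only if its two largest stakes are both wins, which has probability $1/4$.

Now stake $y_1=4$. If $\xi_1=-1$, stake $y_2=y_3=5$. If $\xi_1=1$, stake $y_2=2$, followed by $y_3=0$ after a win and $y_3=3$ after a loss. Every outcome with at least two wins gives $S>h(y)$. The violation probability is $1/2$, the maximum in Proposition 2.

### 6.2. Sizing an uncertainty set

Take $100$ two-point parameters. The bounds below follow from Proposition 2 with Hoeffding's inequality, and from Proposition 3.

| $\Gamma$ | $\delta$ | Decisions | Worst probability of violation |
|---|---|---|---|
| 31 | 0 | static | at most 0.0082 |
| 31 | 0 | sequential | above 0.999 |
| 31 | 0.05 | sequential | at most 0.050 |
| 36 | 0.05 | sequential | at most 0.0094 |

For many uniform and normal parameters, Proposition 5(c) gives the limiting sizes. A 1% violation probability requires $\Gamma\approx2.33s$ for static decisions and $\Gamma\approx2.81s$ for sequential ones.

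## 7. Conclusions

For independent symmetric parameters that are bounded or normal, the interval set is free for static decisions but need not be free for sequential ones. With two-point parameters, it can raise the violation probability almost to one.

For the generalized interval + polyhedral set, multiplying the perturbations $\hat a_j$ by $1+\delta$ restores the bound up to a factor independent of $n$, and leaves the form of the counterpart unchanged. Under the conditions of Section 5, the remaining cost is $\log_2\ln(1/\delta)$ units of budget and a factor below four in probability. With a fixed fraction of two-point parameters, the generalized interval + ellipsoidal set pays the same doubly logarithmic term in its squared radius, together with $2\ln n$.
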